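# How large is the Large Set Covering Problem? Explicit subproblems for graph colouring

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Large Set Covering Problem of Galinier and Hertz, the set $E$ to be covered is too large to be listed. We ask how many of its elements must be kept to obtain an ordinary set covering problem with the same covers of size at most $t$. We study this question for infeasible $k$-colouring problems. For $k=2$ and a graph with $n$ vertices and odd girth $g$, we show that there are $O(n^7)$ cuts such that every set of fewer than $g$ edges lies in one of them. For $t\ge g$, the worst-case number of cuts needed to contain all bipartite subgraphs with at most $t$ edges is $\min\{4^{t-g},2^t\}$, up to a factor polynomial in $n$. When vertices replace edges and $t=g+s$ with $1\le s<g\le n/8$, the corresponding number is $(\Theta(n/s))^s$, again up to a polynomial factor. For each fixed $k\ge3$, exponentially many colourings may be needed just to preserve the optimal value. We finally exhibit 2-colouring problems where $g$ colourings certify the optimum while every run of the HITTING-SET algorithm takes more than $2^{g-1}$ iterations.

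*Keywords:* Set covering; Irreducible infeasible sets; Implicit hitting sets; Odd girth; Cuts

## 1. Introduction

Consider a set $E$ which is the union of $m$ subsets $E_1,\ldots,E_m$. A set $I\subseteq\{1,\ldots,m\}$ is a *cover* if $\bigcup_{i\in I}E_i=E$, and we denote by $\tau$ the minimum size of a cover. In the *Large Set Covering Problem* (LSCP) of Galinier and Hertz [6], the elements of $E$ are only available one at a time, through an optimization procedure. Their exact algorithm for $\tau$, called HITTING-SET, collects elements until these can no longer be covered with fewer than $\tau$ subsets. This raises the question of how much of $E$ is really needed.

For $e\in E$, let $F(e)=\{i: e\in E_i\}$. We call $e$ a *witness* of $I$ if $F(e)\cap I=\emptyset$. A subset of $E$ is *$t$-faithful* if it contains a witness of every non-cover of size at most $t$, and $N_t$ denotes the smallest size of a $t$-faithful subset. Thus $N_{\tau-1}$ is the size of the smallest explicit subproblem with the same optimal value as the LSCP, and $N_\tau$ is the size of the smallest one with the same optimal solutions.

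We study $N_t$ on the running example of [6], where the covers are the sets of edges (*constraints*) or of vertices (*variables*) that prevent a graph from being $k$-coloured. The graph has $n$ vertices, and its *odd girth* $g$ is the length of its shortest odd cycle. For $k=2$ we have $\tau=g$. Define
$$
b(g,t)=\begin{cases}1&\text{if } t\le g,\\ 4^{t-g}&\text{if } g\le t\le 2g,\\ 2^t&\text{if } t\ge 2g.\end{cases}
$$
We prove the following results, where $c$ is an absolute constant.

- For $k=2$ and constraints, $N_{g-1}=O(n^7)$, and $N_t\le n^c\,b(g,t)$ for all $t$. For every odd $g\ge3$ and every $t\ge g$, some graph with $g(t+1)^2$ vertices has $N_t\ge b(g,t)/4$.
- For $k=2$ and variables, $N_g\le n^c$, and $N_{g+s}\le n^c(6n/s)^s$ for $1\le s\le g$. If $1\le s<g\le n/8$, some graph has $N_{g+s}\ge(n/(8s))^s$.
- For each fixed $k\ge3$, there are graphs with $N_{\tau-1}=2^{\Omega(n)}$, both for constraints and for variables.

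Section 2 fixes the setting and reviews earlier work. The bound $O(n^7)$ is proved in Section 3, and the other upper bounds in Section 4. Section 5 contains the lower bounds. We show in Section 6 that HITTING-SET may need exponentially many more colourings than $N_{\tau-1}$, and we conclude in Section 7.

## 2. Witnesses for colouring problems

Let $G$ be a simple graph that is not $k$-colourable. An edge is *conflicting* in a partial colouring if its two ends are coloured alike, and a partial colouring without conflicting edges is *legal*. Two instances of the LSCP are associated with $G$ in [6].

- In the *context of constraints*, $E$ is the set of all complete $k$-colourings, and $F(e)$ is the set of conflicting edges of $e$.
- In the *context of variables*, $E$ is the set of legal partial $k$-colourings, and $F(e)$ is the set of uncoloured vertices of $e$.

The minimal covers are the irreducible infeasible sets (IISs) of constraints and of variables, respectively. For illustration, take $k=2$. An odd cycle of length $n$ has $N_{n-1}=n$ in both contexts. The complete graph has $g=3$, and $N_2=\binom n2$ in the context of variables.

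Algorithms in the style of HITTING-SET are now known as implicit hitting set algorithms [2]. They are used for smallest unsatisfiable subformulas by Ignatiev et al. [11], and the same covering model is used for mixed-integer programs by Fischetti [5]. Any algorithm that proves optimality by covering the elements it has collected needs at least $N_{\tau-1}$ of them. Such certificates are known to be exponentially large for some problems; see Davies [3] for MaxSAT.

For $k=2$ and constraints, two lines of earlier work give partial answers. The first concerns packings. We always have $N_{g-1}\ge g$, with equality exactly when $G$ has $g$ disjoint edge sets that each meet all odd cycles. Such packings are the subject of a conjecture of Guenin [8], and do not exist in $K_5$. For graphs with no odd $K_5$ minor, Guenin's theorem [7] provides a fractional packing of value $g$, and the support of a basic one gives $N_{g-1}\le m$.

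The second concerns partitions into clusters of small diameter [1,12], which are related to the fact that graphs of large odd girth are nearly bipartite [9]. Haeupler et al. [10, Theorem 1.3] record the following guarantee. For a small constant $\varepsilon>0$, there is a random partition into clusters of diameter at most $\Delta$ that leaves any given set of $t\le\varepsilon\Delta$ edges uncut with probability at least $\exp(-O(t\log n/\Delta))$. This makes $N_t$ polynomial when $t$ is a small constant fraction of $g$. Keeping the edges inside bipartite clusters cannot work up to $t=g-1$, since the ends of a path with $g-1$ edges may induce an odd cycle. We know of no earlier polynomial bound on $N_{g-1}$ for general graphs.

Our upper bounds use the following standard sampling argument.

**Property 1.** *Suppose that a random element of $E$ is a witness of each non-cover of size at most $t$ with probability at least $p>0$. Then $N_t\le1+\min\{t,m\}\ln(m+1)/p$.*

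**Proof.** There are at most $M=(m+1)^{\min\{t,m\}}$ such non-covers. After $N>(\ln M)/p$ independent draws, the expected number of those without a witness is at most $M\exp(-pN)<1$. □

In Sections 3 and 4 we have $k=2$, and colours are added modulo 2. A non-cover is viewed as a bipartite subgraph $T$ of $G$, with vertex set $X$. It consists of the given edges and their ends in the context of constraints, and it is induced by the given vertices in the context of variables.

A partial colouring is *admissible* if no edge of $T$ is conflicting (constraints), or if it is legal (variables). An admissible colouring that colours all of $X$ gives a witness.

Our procedures do not know $T$. To *guess* an object means to choose it uniformly at random among all possibilities.

## 3. Preserving the optimal value

### 3.1. The REINSERT procedure

Let $x$ be a partial colouring and $z$ an uncoloured vertex. Let $H$ be the graph formed by the coloured vertices and the non-conflicting edges between them. Let $A$ and $B$ be the sets of neighbours of $z$ with colours 0 and 1, respectively. The *level* of a coloured vertex $v$ is
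$$
\lambda(v)=\min\{g-1,\ 1+\mathrm{dist}_H(A,v)\},
$$
where the distance is infinite if there is no path.

Vertices adjacent in $H$ have levels differing by at most 1, and level 1 is equal to $A$. A path from $A$ to $B$ in $H$ has odd length and forms an odd cycle with $z$. It therefore has at least $g-2$ edges, so $B$ is contained in level $g-1$.

Let $C_0$ be the set of edges from $z$ to $A$, and $C_{g-1}$ the set of edges from $z$ to $B$. For $1\le i\le g-2$, let $C_i$ be the set of edges of $H$ between levels $i$ and $i+1$. These $g$ sets are disjoint.

**Procedure REINSERT**
*Input:* $x$, $z$, and an index $i\in\{0,\ldots,g-1\}$, with $i\ge1$ in the context of variables
*Output:* a partial colouring

1. Switch the colour of every vertex of level at most $i$, and give colour 0 to $z$;
2. In the context of variables, uncolour all vertices of level $i$.

We call $i$ *free* if $T$ has no edge in $C_i$ (constraints), or if $i\ge1$ and $T$ has no vertex of level $i$ (variables).

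**Property 2.** *If $x$ is admissible and $i$ is free, then the output of* REINSERT *is admissible, and it colours $z$ and every vertex of $X$ coloured by $x$. In the context of variables, a legal input gives a legal output for every $i\ge1$.*

**Proof.** The edges that become conflicting at Step 1 are exactly those of $C_i$. If $i\ge1$, each of them has an end of level $i$, so Step 2 removes these conflicts. Both statements follow. □

For example, let $G$ be the pentagon $z,v_1,\ldots,v_4$, where $v_1,\ldots,v_4$ have colours $0,1,0,1$. Then $\lambda(v_j)=j$, and the five indices place the unavoidable conflict on the five edges. The idea of reinserting a vertex by separating its neighbours is familiar from Reed et al. [13].

### 3.2. The BALLS procedure

We work here in the context of constraints and identify $T$ with its edge set. Write $g=2r+1$, and let $v_1,\ldots,v_n$ be the vertices of $G$. The next procedure grows balls with geometric radii, as in [1,12], and colours each ball by parity.

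**Procedure BALLS**
*Input:* a real number $R>0$
*Output:* a complete 2-colouring

1. Set $\theta:=(2n)^{-1/R}$;
2. For $j=1$ to $n$, draw independently a radius $\rho_j$ with $\Pr[\rho_j=i]=(1-\theta)\theta^i$ for $i\ge0$, and a uniform bit $\sigma_j$. Give colour $\sigma_j+\mathrm{dist}_G(v_j,u)$ to every uncoloured vertex $u$ with $\mathrm{dist}_G(v_j,u)\le\rho_j$.

Notice that two adjacent vertices cannot be at the same distance $i<r$ from a vertex, since $G$ has no odd closed walk of length less than $g$. Colouring a ball of radius less than $r$ by parity therefore creates no conflict inside it.

Let $L_i(v)$ be the set of edges whose ends are at distances $i$ and $i+1$ from $v$, and define
$$
\ell_T(v)=\sum_{i=0}^{r-1}\min\{2,|T\cap L_i(v)|\}.
$$

**Property 3.** *If $\ell_T(v)\le2r-2R$ for every vertex $v$, then* BALLS$(R)$ *produces a witness of $T$ with probability at least $\frac12(2n)^{-|T|/(2R)}$.*

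**Proof.** Let $T_j$ be the set of edges of $T$ with both ends uncoloured before round $j$. It depends only on $\rho_1,\ldots,\rho_{j-1}$, and we have $T_1=T$ and $T_{n+1}=\emptyset$. Set
$$
\varphi_j=1-\tfrac12\min\{2,|T_j\cap L_{\rho_j}(v_j)|\}
$$
if $\rho_j<r$, and $\varphi_j=0$ otherwise.

We first show that, given the radii, the output is a witness with probability at least $\prod_j\varphi_j$. Assume this product is positive, and consider an edge of $T_j-T_{j+1}$. If both its ends are coloured in round $j$, it is not conflicting. Otherwise it is the only edge of $T_j\cap L_{\rho_j}(v_j)$, so $\varphi_j=1/2$, and its other end is coloured in a later round. If we reveal the bits in the order $\sigma_n,\ldots,\sigma_1$, each such edge is non-conflicting with conditional probability $1/2$. This proves the claim.

Now fix $j$ and $\rho_1,\ldots,\rho_{j-1}$, and put
$$
\mu_i=\min\{2,|T_j\cap L_i(v_j)|\},\qquad a_i=\theta^{\,i-(\mu_0+\cdots+\mu_{i-1})/2}.
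$$
If $\rho_j=i$, then $|T_j|-|T_{j+1}|\ge\mu_0+\cdots+\mu_i$. Moreover,
$$
(1-\theta)(1-\mu/2)\,\theta^{-\mu/2}\ge1-\theta^{1-\mu/2}\qquad(\mu=0,1,2).
$$
Indeed, equality holds for $\mu=0$ and $\mu=2$, while the case $\mu=1$ reduces to $1+\sqrt\theta\ge2\sqrt\theta$. Taking the expectation over $\rho_j$, we get
$$
\mathbb E\Big[\varphi_j\,\theta^{(|T_{j+1}|-|T_j|)/2}\Big]\ \ge\ \sum_{i<r}a_i(1-\theta)(1-\mu_i/2)\,\theta^{-\mu_i/2}\ \ge\ \sum_{i<r}(a_i-a_{i+1})=1-a_r.
$$
The hypothesis gives $a_r\le\theta^R=1/(2n)$. Applying this bound successively for $j=n,\ldots,1$, we obtain
$$
\theta^{-|T|/2}\,\mathbb E\Big[\prod_j\varphi_j\Big]\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.\qquad\square
$$

When $\ell_T(v)$ is close to $2r$, a large part of $T$ can be coloured with a single ball around $v$. This gives our first bound.

**Property 4.** *For $k=2$, in the context of constraints, $N_{g-1}=O(n^7)$.*

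**Proof.** With probability $1/2$, output BALLS$(r/5)$. Otherwise do the following.

1. Run BALLS$(2r/5)$.
2. Guess a vertex $v$, a radius $\rho\in\{0,\ldots,r-1\}$ and a bit $\sigma$. Recolour every $u$ within distance $\rho$ of $v$ with $\sigma+\mathrm{dist}_G(v,u)$.
3. Guess a vertex $z$ and an index $i$, uncolour $z$, and apply REINSERT.

Let $|T|\le2r$. If $\ell_T(v)\le8r/5$ for all $v$, the first option gives a witness with probability at least $\frac12(2n)^{-5}$, by Property 3.

So assume $\ell_T(v)>8r/5$ for some $v$, and let $\delta=|T|-\ell_T(v)<2r/5$. At most $\delta$ of the sets $L_0(v),\ldots,L_{r-1}(v)$ contain three or more edges of $T$. Hence there is a largest $\rho<r$ with $|T\cap L_\rho(v)|\le2$, and $r-1-\rho\le\delta$. Let $T'$ consist of the edges of $T$ with both ends at distance more than $\rho$ from $v$. Then
$$
|T'|\le|T|-\sum_{i\le\rho}\min\{2,|T\cap L_i(v)|\}=\delta+2(r-1-\rho)<6r/5.
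$$
Since $\ell_{T'}\le|T'|$, Property 3 shows that Step 1 gives a witness of $T'$ with probability at least $\frac12(2n)^{-3/2}$.

If $v$ and $\rho$ are then guessed correctly, only the edges of $T\cap L_\rho(v)$ can be conflicting in $T$ after Step 2. For a suitable $\sigma$, at most one of them is. Uncolouring a suitable $z$ thus gives an admissible colouring. A free index exists because $|T|<g$, and Step 3 then produces a witness.

All guesses are correct with probability at least $1/(2n^2rg)$. In both cases we therefore obtain a witness with probability $\Omega(n^{-11/2})$, and Property 1 gives $N_{g-1}=O(n^{13/2}\log n)=O(n^7)$. □

## 4. Preserving larger covers

When $t\ge g$, a free index need not exist. We first colour all but a bounded number of vertices of $T$, and reinsert the missing ones for as long as possible. If this process gets stuck, then $T$ has used about $g$ of its $t$ elements just to occupy all levels. We show that only the remaining elements contribute more than a polynomial factor.

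Throughout this section $q=3072$, and the constants hidden in $O(1)$ are absolute. We make no attempt to optimize them.

### 4.1. The CARVING procedure

The procedure maintains an induced subgraph $G'$, initially equal to $G$. To *carve* $(v,\rho)$ is to give colour $d \bmod 2$ to each vertex at distance $d<\rho$ from $v$ in $G'$, and then to delete from $G'$ all vertices at distance at most $\rho$. The vertices at distance exactly $\rho$ remain uncoloured.

**Procedure CARVING**
*Input:* the graph $G$
*Output:* a legal partial colouring

1. If $g<24$, return the empty colouring. Otherwise set $R:=\lfloor(g-1)/6\rfloor$ and $\theta:=(2n)^{-1/R}$;
2. Guess a number of rounds between 0 and 32. In each round, unless $G'$ is empty, guess a vertex $v$ of $G'$ and $\rho\in\{2R+1,\ldots,3R\}$, and carve $(v,\rho)$;
3. While $G'$ is not empty, take its first vertex $v$. For $\rho=0,1,\ldots,2R-1$ in turn, toss a coin that says "stop" with probability $1-\theta$. Carve $(v,\rho)$ at the first "stop", or carve $(v,2R)$ if there is none.

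**Property 5.** *The output of* CARVING *is legal. If $|X|\le4g$, then with probability at least $n^{-O(1)}$, at most $q$ vertices of $X$ are uncoloured or adjacent to an uncoloured vertex of $X$.*

**Proof.** This is clear for $g<24$, so assume $g\ge24$. All radii are at most $(g-1)/2$, so no conflict arises within a ball. Vertices coloured in different rounds are not adjacent. The output is therefore legal.

We have $R\ge g/8$, so $|X|\le32R$. Call $v$ *heavy* if at least $R$ vertices of $X$ lie within distance $2R$ of $v$ in $G'$. Consider the following choices at Step 2. While there is a heavy vertex $v$, carve $(v,\rho)$, where $\rho$ is such that at most $3|X|/R\le96$ vertices of $X$ are at distance $\rho-1$, $\rho$ or $\rho+1$ from $v$. Such a radius exists by averaging. Each round deletes at least $R$ vertices of $X$, so there are at most 32 rounds. These choices are guessed with probability at least $n^{-O(1)}$.

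A neighbour of a vertex left uncoloured in one of these rounds either is at one of the three distances above, or was left uncoloured in an earlier round. Hence the vertices of $X$ left uncoloured by Step 2, together with their neighbours in $X$, number at most $32\cdot96=q$.

It remains to show that Step 3 colours all remaining vertices of $X$ with probability at least $n^{-O(1)}$. No vertex is heavy during this step, since deletions do not decrease distances. Call the toss for $(v,\rho)$ *critical* if some vertex of $X$ is at distance $\rho$ from $v$ in $G'$. That vertex is deleted in the same round, so there are at most $32R$ critical tosses in total.

We may read the critical tosses from one sequence of independent coins, and the other tosses from a separate sequence for each $v$. With probability at least
$$
\theta^{32R}(1-n\theta^R)=\tfrac12(2n)^{-32},
$$
the first sequence has no "stop" among its first $32R$ entries, and every other sequence has one among its first $R$ entries. Since $v$ is not heavy, more than $R$ of the radii $0,\ldots,2R-1$ are non-critical. Each round then stops at a non-critical radius, and leaves no vertex of $X$ uncoloured. □

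### 4.2. Splitting the levels into intervals

Let $Q$ be a graph whose vertices have levels in $\{1,\ldots,g-1\}$, such that the levels of adjacent vertices differ by at most 1. The levels met by a component of $Q$ form an interval, called its *span*. An interval of levels is *double* if it is contained in the spans of two different components, and *single* otherwise.

**Property 6.** *Suppose that at most $q$ components of $Q$ are marked, each with a value in $\{0,1\}$. One can give values to the other components, and partition the levels into at most $4q+1$ intervals, so that in each single interval of the partition, all components meeting it have the same value.*

**Proof.** Consider a marked component with span $[\alpha,\beta]$. Let $\alpha'$ be the largest level reached by a component having a vertex below $\alpha$, and let $\beta'$ be the smallest level reached by a component having a vertex above $\beta$. Cut the sequence of levels just before $\alpha$ and $\beta'$, and just after $\beta$ and $\alpha'$, ignoring undefined values. Doing this for all marked components gives at most $4q+1$ intervals.

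Each interval that meets the span of a marked component is contained in it. A single interval thus meets at most one marked component, which we call its *owner*.

Let $K$, with span $[\alpha,\beta]$, own the single interval $J$. We claim that every component $K'$ meeting $J$ has its span inside $[\alpha,\beta]$. If $K'$ had a vertex below $\alpha$, then $\alpha'$ would be at least as large as some level of $J$, and the cut after $\alpha'$ would give $J\subseteq[\alpha,\alpha']$. The component defining $\alpha'$ differs from $K$ and its span would contain $J$, so $J$ would be double. The case of a vertex above $\beta$ is symmetric.

It follows that if a component meets a single interval owned by $K$, then every single interval it meets is owned by $K$. We can therefore give it the value of $K$ without ambiguity. Give value 0 to all remaining unmarked components. The components meeting an owned interval now have the value of its owner, and those meeting a single interval without owner have value 0. □

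### 4.3. The WITNESS algorithm

**Algorithm WITNESS**
*Input:* the graph $G$ and an integer $t=g+s$ with $0\le s\le g$
*Output:* an element of $E$

1. Let $x$ be the output of CARVING;
2. Guess a number of rounds between 0 and $q$. In each round, guess an uncoloured vertex and an index, and update $x$ with REINSERT;
3. Guess whether to stop here. If not, guess an uncoloured vertex $z$, which defines levels as in Section 3.1. Guess a partition of the levels into at most $4q+1$ intervals and, for each interval $J$, a bit $d_J$ and a type (single or double);
4. *(Constraints only.)* For each $J$ of type single, add $d_J$ to the colour of every vertex with level in $J$. Give independent uniform colours to all other vertices of $G$;
5. *(Variables only.)* For each $J$, add $d_J$ to the colour of every vertex with level in $J$, and uncolour the last level of $J$. Guess a legal partial colouring whose domain $Y$ has at most $s+4q+2$ vertices, and impose it on $Y$. Uncolour every vertex outside $Y$ that has a neighbour of the same colour in $Y$.

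The algorithm also stops if it has to guess an uncoloured vertex and there is none. In the context of constraints, vertices still uncoloured at the end receive colour 0. In the context of variables the output is always legal, because once the last level of each interval is uncoloured, no edge joins coloured vertices of different intervals.

**Property 7.** *There is an absolute constant $c$ such that, for $k=2$ and every graph with $n$ vertices and odd girth $g$:*

(a) *in the context of constraints, $N_t\le n^c\,b(g,t)$ for all $t$;*

(b) *in the context of variables, $N_g\le n^c$, and $N_{g+s}\le n^c(6n/s)^s$ for $1\le s\le g$.*

**Proof.** A consistent system of $j$ linear equations modulo 2 is satisfied by a uniform assignment with probability at least $2^{-j}$. With Property 1, this proves (a) for $t\ge2g$. Since $N_t$ is non-decreasing in $t$, we may now assume $t=g+s$ with $0\le s\le g$.

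Fix a non-cover $T$ of size at most $t$. Then $|X|\le4g$, and we assume that the event of Property 5 occurs. At Step 2, consider the choices that reinsert uncoloured vertices of $X$ with free indices for as long as this is possible. By Property 2, this takes at most $q$ rounds and keeps $x$ admissible. Let $S$ be the set of vertices of $X$ that remain uncoloured. If $S=\emptyset$, stopping at Step 3 gives a witness. Otherwise take $z\in S$. No index is free for $z$.

Let $Q=T-S$, which is a subgraph of $H$, and let $y$ be a 2-colouring of $T$ without conflicts. Then $x+y$ is constant on each component of $Q$. Mark the components that contain a neighbour in $T$ of a vertex of $S$, and give each of them this constant as its value. There are at most $q$ marked components, by Property 5.

Apply Property 6, and let $u(v)$ be the value of the component containing $v$. Define $y'=x+u$ on $X-S$, and $y'=y$ on $S$. Then $y'$ has no conflict in $T$, because $u$ is constant on each component of $Q$, and $y'=y$ on both ends of every edge of $T$ meeting $S$.

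At Step 3, choose the partition of Property 6 with the true types. For a single interval $J$, let $d_J$ be the common value of the components meeting $J$. For a double interval $J$, let $d_J$ be the value of one component whose span contains $J$. Everything assumed so far happens with probability at least $n^{-O(1)}$.

(a) At Step 4, the vertices of $X$ in single intervals receive their colours in $y'$. Let $T^*$ be the set of edges of $T$ with at least one randomly coloured end. The other edges of $T$ are not conflicting. Each edge of $T^*$ imposes one linear equation on the random colours, and $y'$ shows that these equations are consistent. We thus get a witness with probability at least $2^{-|T^*|}$.

Let $n_1$ be the number of indices $i$ such that levels $i$ and $i+1$ lie in the same single interval, and define $n_2$ likewise for double intervals. Then $n_1+n_2\ge g-2-4q$. For an index of the first kind, $C_i$ contains an edge of $T$ because $i$ is not free, and this edge is not in $T^*$. For an index of the second kind, $C_i$ contains at least two edges of $T$, from two different components. Hence $n_1+2n_2\le t$, and
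$$
|T^*|\le t-n_1\le2t-2(n_1+n_2)\le2s+8q+4.
$$
The output is therefore a witness with probability at least $4^{-s}n^{-O(1)}$, and Property 1 gives (a).

(b) Since no index is free, every level contains a vertex of $X$. By the choice of $d_J$, every level of $J$ even contains a vertex $v\in X$ with $u(v)=d_J$. After the bits $d_J$ have been added and the last levels uncoloured, at least $(g-1)-(4q+1)$ vertices of $X$ thus have their colours in $y'$. Let $Y$ consist of the other vertices of $X$, so that $|Y|\le s+4q+2$.

If the restriction of $y'$ to $Y$ is guessed, all of $X$ is coloured according to $y'$. Since $T$ is an induced subgraph, no vertex of $X$ is uncoloured afterwards, and the output is a witness.

The guessed colouring is a set of at most $s+4q+2$ vertex–colour pairs. The number of possibilities is at most
$$
(2n+1)^{4q+2}\sum_{j\le s}\binom{2n}{j}.
$$
The sum equals 1 if $s=0$, and is at most $(2\mathrm en/s)^s\le(6n/s)^s$ otherwise. Property 1 gives (b). □

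## 5. Lower bounds

The exponential factor in the above proof comes from levels through which $T$ passes twice. Subgraphs that wind more than once around an odd cycle show that this cost is unavoidable.

**Property 8.** *For every odd $g\ge3$ and every $t\ge g$, there is a graph with $g(t+1)^2$ vertices and odd girth $g$ such that $N_t\ge b(g,t)/4$ for $k=2$, in the context of constraints.*

**Proof.** Take stable sets $V_0,\ldots,V_{g-1}$ of size $(t+1)^2$, and join $V_j$ completely to $V_{j+1}$, with indices modulo $g$. This graph has odd girth $g$.

We define a tree $P$ with $t$ edges and assign each of its vertices to some $V_j$. Two vertices of $P$ are *opposite* if they are assigned to the same set and are at odd distance in $P$.

- If $t<2g$, let $P$ be a path $u_0,\ldots,u_t$, with $u_j$ assigned to $V_{j\bmod g}$. It has $p=t-g+1$ disjoint opposite pairs $\{u_j,u_{j+g}\}$.
- If $t\ge2g$, start from the path $u_0,\ldots,u_{2g-1}$, assigned in the same way. Attach $t+1-2g$ leaves alternately to $u_0$ and $u_g$, and assign them to $V_1$. There are then $p=\lfloor(t+1)/2\rfloor$ disjoint opposite pairs.

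Map each vertex of $P$ independently and uniformly into its set. With probability at least $1/2$ the map is injective, and its image is then a non-cover of size $t$.

Fix a colouring $e$, and let $\pi_j$ be the proportion of $V_j$ that has colour 0. For each of the two conflict-free colourings of $P$, an opposite pair in $V_j$ receives the required colours with probability $\pi_j(1-\pi_j)\le1/4$. Hence $e$ is a witness of the image with probability at most $2\cdot4^{-p}$. It follows that $N_t\ge4^{p-1}\ge b(g,t)/4$. □

**Property 9.** *Let $g\ge3$ be odd and $1\le s<g\le n/8$. There is a graph with $n$ vertices and odd girth $g$ such that $N_{g+s}\ge(n/(8s))^s$ for $k=2$, in the context of variables.*

**Proof.** Let $w=\lfloor n/(4s)\rfloor$, so that $w\ge2$ and $w\ge n/(8s)$. Take disjoint stable sets $Z_1,\ldots,Z_{g+s-1}$. For $1\le j\le s$, each of $Z_j$ and $Z_{j+g-1}$ has $w$ vertices, labelled $1,\ldots,w$. The other sets are singletons.

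Join consecutive sets completely. For $j\le s$, also join each vertex of $Z_j$ to the vertices of $Z_{j+g-1}$ with a different label. There are at most $2sw+g\le n$ vertices, and we add isolated ones to reach $n$. Every edge changes the index by $\pm1$ modulo $g$, so no odd cycle is shorter than $g$.

For $a\in\{1,\ldots,w\}^s$, let $X_a$ contain one vertex of each set, with label $a_j$ in both $Z_j$ and $Z_{j+g-1}$. Then $X_a$ induces a path, and is a non-cover of size less than $g+s$. If $a_j\ne a'_j$, the vertices of $X_a$ in $Z_j,\ldots,Z_{j+g-2}$ and the vertex of $X_{a'}$ in $Z_{j+g-1}$ form a cycle of length $g$. Hence the odd girth is $g$, and no two of the $w^s$ sets $X_a$ have a common witness. □

With three or more colours, even the optimal value may have no small certificate. We use the random graphs with which Erdős [4] showed that a graph of large chromatic number can be 3-colourable on all sets of up to a linear number of vertices.

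**Property 10.** *For each fixed $k\ge3$ and all large $n$, there is a graph with $n$ vertices that is not $k$-colourable and has $N_{\tau-1}=2^{\Omega(n)}$ in both contexts.*

**Proof.** Let $D=8k^2$ and $\delta=1/(4\mathrm e^2D^3)$, and take each edge independently with probability $D/n$. The following statements hold with probability tending to 1.

(i) There are at most $Dn$ edges, by Chebyshev's inequality.

(ii) Every stable set has fewer than $n/(2k)$ vertices. Indeed, the expected number of stable sets of size $\lceil n/(2k)\rceil$ is at most $2^n\exp(-(1-o(1))n)$.

(iii) Every set of $j$ vertices, with $1\le j\le\delta n$, spans fewer than $3j/2$ edges. Indeed, the expected number of exceptions is at most
$$
\sum_{1\le j\le\delta n}\Big(\frac{\mathrm en}j\Big)^j\Big(\frac{Dj}n\Big)^{3j/2}=\sum_{1\le j\le\delta n}\Big(\mathrm eD^{3/2}\sqrt{j/n}\Big)^j,
$$
where the $j$th term is at most $2^{-j}$ and tends to 0 for fixed $j$.

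Fix such a graph. By (ii), it is not $k$-colourable. By (iii), every non-empty subgraph with at most $\delta n$ vertices has a vertex of degree at most 2, so all these subgraphs are 3-colourable. Thus $\tau>\delta n/2$ in both contexts.

By (ii), a legal partial colouring leaves at least $n/2$ vertices uncoloured. A complete colouring has a class of size at least $n/k$, which becomes stable when one end of each conflicting edge is removed. It therefore has at least $n/(2k)$ conflicting edges. In both contexts we get $|F(e)|\ge\gamma m$ for all $e$, where $\gamma=1/(2kD)$.

Now draw $\tau-1$ indices independently and uniformly. They form a non-cover, of which a given $e$ is a witness with probability at most $(1-\gamma)^{\tau-1}$. Hence $N_{\tau-1}\ge(1-\gamma)^{-(\tau-1)}$. □

## 6. The number of iterations of HITTING-SET

At iteration $i$, the HITTING-SET algorithm [6] computes a smallest set $I_i$ that meets $F(e_0),\ldots,F(e_{i-1})$. It stops if $I_i$ is a cover. Otherwise it takes as $e_i$ a witness of $I_i$ for which $|F(e_i)|$ is minimum.

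In view of Property 4, one might expect polynomially many iterations when $k=2$. However, the preference for colourings with few conflicts can exclude the useful witnesses.

**Property 11.** *For every odd $g\ge3$, there is a graph with $16g^2$ vertices and odd girth $g$ such that, for $k=2$ and in the context of constraints, $N_{g-1}=g$ while* HITTING-SET *performs more than $2^{g-1}$ iterations, however ties are broken.*

**Proof.** Take stable sets $V_0,\ldots,V_{g-1}$ of size $w=16g$. Join $V_j$ completely to $V_{j+1}$ for $0\le j\le g-2$, and join $V_{g-1}$ to $V_0$ by a perfect matching $M$. The odd girth is $g$.

For each of the $g$ pairs of cyclically consecutive sets, there is a colouring whose conflicting edges are exactly those between the two sets. Fewer than $g$ edges cannot meet these $g$ disjoint edge sets, so $N_{g-1}=g$. Let $x_0$ be such a colouring with $F(x_0)=M$.

Let $|I|<g$. By recolouring only the ends of the edges of $I$, we turn $x_0$ into a witness of $I$. All degrees are at most $2w$, so this witness has at most $w+4(g-1)w<4gw$ conflicting edges. The witness $e$ chosen by the algorithm therefore also has fewer than $4gw$.

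Let $u_j$ be the number of vertices of $V_j$ on which $e$ and $x_0$ differ. For $j\le g-2$, the number of conflicting edges between $V_j$ and $V_{j+1}$ is
$$
u_j(w-u_{j+1})+(w-u_j)u_{j+1}.
$$
This is at least $w\min\{u_j,w-u_j\}$, and likewise for $j+1$. Hence each $u_j$ is either less than $4g$ or more than $12g$. Two consecutive values of different kinds would give more than $144g^2>4gw$ conflicts. After exchanging the two colours of $e$ if necessary, we thus have $u_j<4g$ for all $j$. Fewer than $8g=w/2$ edges of $M$ are then non-conflicting, so $F(e)$ contains more than half of $M$.

If $g-1$ edges of $M$ are drawn independently and uniformly, they all miss such a set $F(e)$ with probability less than $2^{-(g-1)}$. Any collection of at most $2^{g-1}$ such sets can therefore be met with fewer than $g$ edges. By induction, $|I_i|<g$ for all $i\le2^{g-1}$, and none of these sets is a cover. □

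## 7. Conclusion

We have measured the size of an LSCP by the number $N_t$ of elements needed to determine its covers of size at most $t$. For 2-colouring, polynomially many colourings determine all minimum IISs, of constraints or of variables. Between $t=g$ and $t=2g$, the worst case grows by a factor 4 per additional constraint, up to an overall polynomial factor. For $t=g+s$ with $1\le s<g\le n/8$, the corresponding factor per additional variable is of order $n/s$. With three or more colours, exponentially many colourings may be needed.

These results concern the strength of the covering model. They do not give a faster way to find a shortest odd cycle, for which breadth-first search suffices. They do separate two reasons why HITTING-SET can be slow. In Property 10, no choice of witnesses helps. In Property 11, a small certificate exists, but it uses colourings with many conflicts. This suggests including such colourings in implementations, for example by giving weight zero to some of the constraints outside the current hitting set.

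We have not determined the degree of the polynomial. In the context of constraints, the largest value of $N_{g-1}$ over graphs with $n$ vertices lies between $\Omega(n)$ and $O(n^7)$, and we do not know whether it is nearly linear.
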